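# Adaptive Optimization without Backpropagation

Claude

*Autonomous unpublished manuscript*

*With the usual tangents, all coordinates of a forward gradient have nearly the same second moment, which leaves AdaGrad and Adam nothing to adapt to. We construct a tangent law that is learned during optimization, from one forward pass per step, and that restores coordinate-wise adaptivity with a polylogarithmic dependence on the dimension. The resulting error is minimax optimal up to logarithms for every profile of coordinate scales, every number of steps, and every convex domain invariant under permutations and sign changes.*

## 1 Introduction

**Context** A pass of forward mode differentiation returns one directional derivative $\langle g,v\rangle$ of a loss with gradient $g\in\mathbb R^n$. Baydin et al. [2] proposed to train with the *forward gradient* $\langle g,v\rangle v$, for a random tangent $v$. Belouze [3] showed that among tangents with independent coordinates, random signs give the smallest deviation from $g$. He also identified their weakness: all coordinates of the estimate have the same magnitude, so an adaptive optimizer gives them all the same step size. He asked for optimizers designed for forward gradients, in which the state of the optimizer would steer the tangent law. Dbouk et al. [12] recently reached the same diagnosis for zeroth-order Adam.

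Adaptive methods are most useful when coordinates have very different scales. With backpropagation, these scales can be read off the gradients. In forward mode we see one number per step, the gradient changes between any two observations, and there may be far fewer steps than coordinates.

**Results** We show that adaptivity is possible under these conditions, and we determine its price. Let $g_1,\dots,g_T$ be the gradients met during a run, and let $\sigma_i=(\sum_t g_{t,i}^2)^{1/2}$. Sort these numbers as $\sigma_{(1)}\ge\dots\ge\sigma_{(n)}$ and put

$$\tau_k=\Big(\sum_{j\ge k}\sigma_{(j)}^2\Big)^{1/2},\qquad \nu_k=\min\big\{\tau_k,\ \sqrt T\,\sigma_{(k)}\big\}.\tag{1}$$

With random signs, every coordinate accumulates noise of order $\tau_1$. We build an unbiased forward gradient for which the coordinate of rank $r$ accumulates only $\tilde O(\nu_{\lceil r/2\rceil})$ (Theorem 6). Here $\tilde O$ hides logarithmic factors. The ranks are unknown to the algorithm, and the gradients may be chosen by an adaptive adversary.

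This leads to an optimizer with expected regret

$$\tilde O\Big(\mathbb E\max_{x\in K}\langle\nu,x\rangle\Big)$$

on every convex body $K$ invariant under permutations and sign changes (Theorem 11). Two cases of this bound are compared below with the standard ones, omitting logarithms.

| Domain | Backpropagation | Random signs | This paper |
|---|---|---|---|
| Euclidean ball | $\Vert\sigma\Vert_2$ | $\sqrt n\,\Vert\sigma\Vert_2$ | $\Vert\sigma\Vert_1$ |
| Cube | $\Vert\sigma\Vert_1$ | $n\,\Vert\sigma\Vert_2$ | $\Vert\sigma\Vert_{2/3}$ |

The last column never exceeds the previous one, and it stays bounded as $n\to\infty$ when the scales decay fast enough.

We also prove a matching lower bound for each profile of scales and each $T$, including $T\ll n$ (Theorem 12). For example, with scales $i^{-3/2}$ on the cube, in an unknown order, our error is $\tilde O(T^{-1/2})$, as with backpropagation. Every optimizer that uses one tangent in $\{\pm1\}^n$ per sample has error $\tilde\Omega(T^{-1/6})$ in high dimension.

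**Outline** Sections 2 and 3 give the background: the forward mode model, adaptive methods, and earlier work. Section 4 constructs the tangent law and the optimizers. Section 5 proves the lower bounds and evaluates them on power laws. The appendix proves two martingale lemmas.

## 2 Forward Mode Differentiation

### 2.1 One forward pass per step

At each step $t=1,\dots,T$, the following happens.

1. The optimizer chooses a point $x_t\in K$.
2. A vector $g_t$ with $\|g_t\|_\infty\le1$ is fixed but not revealed. It may depend on the whole past and on $x_t$.
3. The optimizer draws a tangent $v_t$ with fresh randomness and observes $\langle g_t,v_t\rangle$.

The *regret* against $u\in K$ is

$$\mathrm{Reg}(u)=\sum_t\langle g_t,x_t-u\rangle .$$

If $g_t$ is a subgradient at $x_t$ of a convex loss $f_t$, this bounds $\sum_t(f_t(x_t)-f_t(u))$. If the $f_t$ are independent samples with mean $f$, the average iterate $\bar x$ satisfies $\mathbb Ef(\bar x)-f(u)\le\mathbb E\,\mathrm{Reg}(u)/T$.

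A quantity is *predictable* at step $t$ if it is determined by the past and $g_t$. We write $\mathbb E_t$ for expectation given this information. The quantities in (1) are random, and $r(i)$ denotes the rank of $\sigma_i$, with ties broken by index.

Fix $\eta\in(0,1]$ and put

$$\gamma=\frac{\eta}{(2nT)^2},\qquad \ell=2\log\frac1\gamma,\qquad H_n=\sum_{j\le n}\frac1j .$$

Our bounds have an additive term proportional to $\eta$. Since $\eta$ otherwise enters only through $\ell$, a crude normalization of the gradients costs only logarithms. The letters $C$ and $c$ denote positive absolute constants.

### 2.2 Fixed tangent laws

Suppose that the coordinates of $v$ are independent, centered and of unit variance. Then $\hat g=\langle g,v\rangle v$ is unbiased [2], and the computation in [3] gives

$$\mathbb E\,\hat g_i^2=\|g\|_2^2+\operatorname{Var}(v_i^2)\,g_i^2 .$$

The *minimal tangent law* of [3] consists of random signs, which cancel the second term. That term is also the only one that distinguishes the coordinates. Gaussian tangents do little better, since their second moments differ by a factor of at most 3.

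Our analysis of tangent laws that vary in time uses two lemmas, proved in the appendix.

**Lemma 1 (Counting).** *Let $X_t\in[0,1]$ be determined by the end of step $t$, and let $\mu_t=\mathbb E_tX_t$. Each of the inequalities*

$$\sum_tX_t\le2\sum_t\mu_t+\ell,\qquad \sum_t\mu_t\le2\sum_tX_t+2\ell$$

*fails with probability at most $\gamma^2$.*

For two finite families $V,M$ of nonnegative numbers with the same index set, define

$$[\![V,M]\!]=\min_E\Big\{\Big(\sum_{e\in E}V_e\Big)^{1/2}+\sum_{e\notin E}M_e\Big\},$$

where $E$ ranges over the subsets of that set. This lets us charge each term either to a second moment or to a first moment, with the choice made in hindsight.

**Lemma 2 (Splitting).** *Let $V_{t,i},M_{t,i}\ge0$ be bounded and predictable. Let $Y_{t,i},X_{t,i}\ge0$ be determined by the end of step $t$, with $\mathbb E_tY_{t,i}\le V_{t,i}$ and $\mathbb E_tX_{t,i}\le M_{t,i}$. Then $\mathbb E[\![Y,X]\!]\le12\,\mathbb E[\![V,M]\!]$.*

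## 3 Adaptive Optimization in Machine Learning

AdaGrad (Duchi, Hazan and Singer [14], McMahan and Streeter [20]) is the basic coordinate-wise method. Given vectors $z_t$, it subtracts $\sqrt2\,z_{t,i}/(\sum_{s\le t}z_{s,i}^2)^{1/2}$ from coordinate $i$ and clips the result to $[-1,1]$. For every sequence $z_t$ and every $u\in[-1,1]^n$,

$$\sum_t\langle z_t,x_t-u\rangle\le2\sqrt2\sum_i\Big(\sum_tz_{t,i}^2\Big)^{1/2}.\tag{2}$$

Levy and Duchi [19] describe the domains on which such diagonal methods are optimal.

With two function values per sample, the worst-case error on the Euclidean ball has order $\sqrt{n/T}$ (Duchi et al. [15], Shamir [24]). Dorn et al. [13] give worst-case lower bounds for exact values in other norms. The guarantees for zeroth-order Adam of X. Chen et al. [8] are also polynomial in $n$.

Three lines of work improve on the worst case.

- *Curvature.* Yue et al. [26] and Peng, Tang and Jia [22] replace $n$ by quantities such as the trace of the Hessian. We make no assumption on curvature.
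- *Sparse recovery.* Wang et al. [25] and Cai et al. [5] recover a sparse or compressible gradient from many queries around one point. We observe each gradient once and are given no sparsity level.
- *Importance sampling of coordinates.* Namkoong et al. [21] learn sampling probabilities online, and Kukliansky and Shamir [18] use second moments to choose attributes in regression. These works are the closest to ours. However, any method that only reads coordinates needs order $n$ steps to locate even one active coordinate.

To our knowledge, no earlier method has a coordinate-adaptive regret bound with one directional derivative per step and only polylogarithmic dependence on $n$.

We call a convex body $K$ *symmetric* if it is invariant under permutations and sign changes of the coordinates. We normalize it so that $\max_{x\in K}\|x\|_\infty=1$, and write

$$\|z\|_*=\max_{x\in K}\langle z,x\rangle,\qquad\psi(k)=\|e_1+\dots+e_k\|_*,\qquad w_k=\psi(k)/k .$$

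**Property 3.** *The norm $\|z\|_*$ is nondecreasing in each $|z_i|$. Moreover:*

1. *$w_k\sum_{i\in I}|z_i|\le\|z\|_*$ for every set $I$ of $k$ coordinates;*
2. *$\psi$ is nondecreasing, and $1=w_1\ge w_2\ge\dots\ge w_n\ge1/n$;*
3. *for $x\in K$, the $k$-th largest of the $|x_i|$ is at most $w_k$.*

*Proof.* The norm is convex and even in each coordinate, hence monotone. For item 1, set the coordinates outside $I$ to zero, make the others nonnegative, and average over the permutations of $I$. Item 2 follows from monotonicity and from item 1 applied to $e_1+\dots+e_j$ with $j\le k$. For item 3, the $k$ largest $|x_i|$ sum to at most $\psi(k)$. ∎

For the unit ball of $\ell_p$, we have $\|\cdot\|_*=\|\cdot\|_q$ with $1/p+1/q=1$. Define $\varrho$ by $1/\varrho=1/q+1/2$. Then $\tau_k^2\le\sigma_{(k)}^{2-\varrho}\|\sigma\|_\varrho^\varrho$ and $\sigma_{(k)}\le k^{-1/\varrho}\|\sigma\|_\varrho$. Therefore

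$$\tau_k\le k^{-1/q}\|\sigma\|_\varrho,\qquad\|\nu\|_q\le H_n^{1/q}\|\sigma\|_\varrho .\tag{3}$$

This gives the last column of the table in Section 1.

## 4 Adaptive Optimization with Forward Gradients

Section 4.1 constructs the tangent law. Section 4.2 shows that on the cube it can be passed to AdaGrad unchanged. Section 4.3 treats all symmetric domains.

### 4.1 Learning the Tangent Law

We use sparse Gaussian tangents to find out which coordinates are active, and coordinate tangents to estimate the gradient. Random subsampling to isolate large coordinates comes from CountSketch [6], and removing those already found is standard in adaptive sparse recovery [16]. Those methods measure one vector many times. Here the vector changes at every measurement, so we accumulate clipped squared responses instead.

**Definition 4 (Adaptive tangent law).** A *filter* is a pair $(k,a)$. Its size $k$ is a power of two at most $n$. Its threshold $a$ ranges over $\gamma,2\gamma,4\gamma,\dots$, up to the first value that is at least $\sqrt{nT}$. Let $J\le C\ell^2$ be the number of filters.

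Each filter keeps its own counters $c_1,\dots,c_n$, initially zero. Its *list* is $S=\{i:c_i\ge8\ell\}$, and $S_t$ denotes the list at the start of step $t$.

The optimizer supplies a vector $\pi_t$, computed from past observations, with $\sum_i\pi_{t,i}\le1$ and $\pi_{t,i}\ge1/(nH_n)$. Put

$$p_{t,i}=\frac{\pi_{t,i}}4+\frac1{4J}\sum_{\text{filters with }i\in S_t}\frac1{|S_t|},$$

so that $\sum_ip_{t,i}\le1/2$. Step $t$ performs at most one of the following actions.

- *Probe the filter $(k,a)$*, with probability $1/(2J)$ for each filter. Form a mask that contains each $i\notin S_t$ independently with probability $1/(16k)$. Let $v_t$ be standard Gaussian on the mask and zero elsewhere. Add $\min\{1,\langle g_t,v_t\rangle^2/a^2\}$ to the counter of every coordinate in the mask.
- *Read the coordinate $i$*, with probability $p_{t,i}$. Take $v_t=e_i/\sqrt{p_{t,i}}$ and return the forward gradient $\hat g_t=\langle g_t,v_t\rangle v_t$.

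If no coordinate is read, return $\hat g_t=0$.

By construction $\mathbb E_t\hat g_t=g_t$. A probe credits each masked coordinate with the response of the whole mask, so inactive coordinates could in principle be listed. The next lemma shows that lists stay short when the threshold is high enough.

**Lemma 5 (Filters).** *With probability at least $1-C\gamma$, every filter $(k,a)$ has the following properties.*

1. *For every $i$, $\displaystyle\sum_{t:\,i\notin S_t}\min\{1,g_{t,i}^2/a^2\}\le C\ell^3k$.*
2. *If $a\ge\tau_k/k$, then $|S_t|\le11k$ for all $t$.*

*Proof.* Let $\Phi(s)=\mathbb E\min\{1,sN^2\}$, with $N$ standard Gaussian. This function is increasing, concave and zero at zero, hence subadditive. Since $\Phi(1)>1/2$,

$$\tfrac12\min\{1,s\}\le\Phi(s)\le\min\{1,s\}.$$

Fix a filter, let $q=1/(16k)$, and set

$$A_i=\frac q{2J}\sum_{t:\,i\notin S_t}\Phi(g_{t,i}^2/a^2).$$

Given the mask, the expected increment of a masked counter is $\Phi(\sum_{j\in\text{mask}}g_{t,j}^2/a^2)$. By monotonicity and subadditivity, the conditional means of the increments of $c_i$ sum to a number between $A_i$ and $A_i+q\sum_jA_j$.

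Apply Lemma 1 to every filter and every coordinate. Outside an event of probability $2nJ\gamma^2\le C\gamma$, the final counters satisfy

$$A_i\le2c_i+2\ell,\qquad c_i\le2A_i+2q\sum_jA_j+\ell .\tag{4}$$

A listed coordinate is never masked again, so $c_i\le8\ell+1$. Hence $A_i\le20\ell$, which proves item 1.

Now assume $a\ge\tau_k/k$. Use $A_j\le20\ell$ for the ranks below $k$, and $\Phi(s)\le s$ for the other ranks. This gives

$$\sum_jA_j\le20\ell k+q\tau_k^2/a^2\le21\ell k .$$

If $i$ is listed, the second inequality in (4) yields $8\ell\le2A_i+4\ell$, so $A_i\ge2\ell$. At most $11k$ coordinates can have this property. ∎

The lemma holds for all filters at once, so the analysis may choose the thresholds after the run. We measure the quality of the sampling probabilities for coordinate $i$ by

$$\omega_i=\big[\!\big[\,(g_{t,i}^2/p_{t,i})_t\,,\ (|g_{t,i}|)_t\,\big]\!\big].$$

**Theorem 6 (Second moments).** *Under the adaptive tangent law,*

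$$\mathbb E\Big(\sum_t\hat g_{t,i}^2\Big)^{1/2}\le12\,\mathbb E\,\omega_i .\tag{5}$$

*With probability at least $1-C\gamma$, all coordinates satisfy*

$$\omega_i\le C\ell^4\big(\nu_{\lceil r(i)/2\rceil}+n\gamma\big).\tag{6}$$

*Consequently, for every symmetric $K$,*

$$\mathbb E\|\omega\|_*\le C\ell^4\big(\mathbb E\|\nu\|_*+\eta\big).\tag{7}$$

*Proof.* We have $(\sum_t\hat g_{t,i}^2)^{1/2}\le[\![(\hat g_{t,i}^2)_t,(|\hat g_{t,i}|)_t]\!]$, so (5) follows from Lemma 2.

For (6), work on the event of Lemma 5. For each size $k$, let $a_k$ be the smallest threshold that is at least $\tau_k/k$. Let $S^k_t$ be the list of the filter $(k,a_k)$. Then

$$|S^k_t|\le11k,\qquad ka_k\le2\tau_k+n\gamma .$$

Fix a coordinate $i$ of rank $r$. Let $k_0$ be the largest power of two at most $r$, and put $Q=\tau_{\lceil r/2\rceil}+n\gamma$. There are at least $r/2$ ranks between $\lceil r/2\rceil$ and $r$, and $k_0\ge\lceil r/2\rceil$. Thus

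$$k_0\sigma_i^2\le2Q^2,\qquad ka_k\le2Q\quad(k\ge k_0).$$

Let $k_t$ be the smallest $k$ with $i\in S_t^k$. If there is none, let $k_t$ be the first power of two above $n$. In both cases $1/p_{t,i}\le C\ell^2k_t$. We divide the steps into three types.

*Type 1: $k_t\le k_0$.* Over these steps, $\sum g_{t,i}^2/p_{t,i}\le C\ell^2k_0\sigma_i^2\le C\ell^2Q^2$.

*Type 2: $k_t=2k$ for some $k\ge k_0$, and $|g_{t,i}|\le a_k$.* Here $i\notin S^k_t$. For each $k$, Lemma 5 gives $\sum g_{t,i}^2\le C\ell^3ka_k^2$, hence $\sum g_{t,i}^2/p_{t,i}\le C\ell^5Q^2$. The total over $k$ is at most $C\ell^6Q^2$.

*Type 3: $k_t>k_0$ and $|g_{t,i}|>a_{k_t/2}$.* Assign the step to the smallest size $k\ge k_0$ with $|g_{t,i}|>a_k$. Then $k<k_t$, so $i\notin S^k_t$. By Lemma 5, at most $C\ell^3k$ steps are assigned to $k$.

- If $k>k_0$, each of them has $|g_{t,i}|\le a_{k/2}$, so $\sum|g_{t,i}|\le C\ell^3Q$.
- If $k=k_0$, Cauchy–Schwarz gives $\sum|g_{t,i}|\le(C\ell^3k_0)^{1/2}\sigma_i\le C\ell^3Q$.

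The total over $k$ is at most $C\ell^4Q$.

Taking for $E$ the steps of types 1 and 2 shows that $\omega_i\le C\ell^4Q$. Taking $E=\emptyset$ shows that $\omega_i\le\sqrt T\sigma_i$. Together these give (6).

Finally, the vector $(\nu_{\lceil r/2\rceil})_r$ is the sum of two rearranged truncations of $\nu$, so its norm is at most $2\|\nu\|_*$. Also $n^2\gamma\le\eta$. On the exceptional event we use $\|\omega\|_*\le nT$, and (7) follows. ∎

### 4.2 Forward AdaGrad

**Corollary 7.** *Run AdaGrad on $[-1,1]^n$ with the forward gradients of Definition 4 and with $\pi_{t,i}=1/n$. Then*

$$\mathbb E\max_{u\in[-1,1]^n}\mathrm{Reg}(u)\le C\ell^4\big(\mathbb E\|\nu\|_1+\eta\big)\le C\ell^5\big(\mathbb E\|\sigma\|_{2/3}+\eta\big).$$

*Proof.* By (2) and unbiasedness, the left side is at most

$$2\sqrt2\sum_i\mathbb E\Big(\sum_t\hat g_{t,i}^2\Big)^{1/2}+\sum_i\mathbb E\Big|\sum_t(\hat g_{t,i}-g_{t,i})\Big| .$$

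Davis's inequality [11] states that $\mathbb E|\sum_tD_t|\le C\,\mathbb E(\sum_tD_t^2)^{1/2}$ for martingale differences $D_t$. It bounds the second sum by a constant times the first, plus $C\,\mathbb E\|\sigma\|_1$. Since $\sigma_{(k)}\le\nu_k$, the result follows from (5), (7) and (3). ∎

Consider a linear objective with gradient $\mu$, the example studied in [3]. The iterates then satisfy, on average, $\mathbb E\langle\mu,-x_t\rangle\ge\|\mu\|_1-\tilde O(\|\mu\|_{2/3}/\sqrt T)$. Used as update directions, they approach the speed $\|\mu\|_1$ of sign descent with true gradients.

The same idea applies without convexity, through the online-to-nonconvex conversion of Cutkosky, Mehta and Orabona [10].

**Corollary 8 (Nonconvex objectives).** *Let $f$ be continuously differentiable, with $f(0)-\inf f\le D$. Suppose that its unbiased stochastic gradients satisfy $\|g\|_\infty\le1$ and $\mathbb Eg_i^2\le s_i^2$ at every point. Let $S\ge\max\{1,\|s\|_{2/3}\}$, $\delta>0$ and $0<\varepsilon\le1$ be given. With*

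$$\tilde O\Big(\frac{S^2}{\varepsilon^2}\Big(1+\frac D{\delta\varepsilon}\Big)\Big)$$

*forward passes, one finds points $y_1,\dots,y_T$ within $\ell_\infty$ distance $\delta$ of each other such that $\mathbb E\|\frac1T\sum_t\nabla f(y_t)\|_1\le\varepsilon$.*

*Proof.* Work in blocks of $T$ steps, and restart the algorithm of Corollary 7, with $\eta=1$, in each block. At step $t$, move the parameter by $\delta x_t/T$. Let $g_t$ be a stochastic gradient at a uniformly random point $y_t$ of the segment traversed.

The expected change of $f$ over a block is

$$\frac\delta T\,\mathbb E\sum_t\langle g_t,x_t\rangle=\frac\delta T\Big(\mathbb E\max_u\mathrm{Reg}(u)-\mathbb E\Big\|\sum_tg_t\Big\|_1\Big).$$

Discarding the $k-1$ coordinates with the largest $s_i$ and applying (3) to $s$ gives $\mathbb E\tau_k\le\sqrt TS/k$. So the regret term is at most $C\ell^5\sqrt TS$. Also $\mathbb E\|\sum_t(g_t-\nabla f(y_t))\|_1\le\sqrt T\|s\|_1\le\sqrt TS$.

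Sum over $L$ blocks and return a uniformly random block. Its average gradient has expected $\ell_1$ norm at most $D/(\delta L)+C\ell^5S/\sqrt T$. Choose $L$ and $T$ so that each term is at most $\varepsilon/2$. ∎

### 4.3 Symmetric Domains

The estimates $\hat g_t$ contain rare, very large values. On the cube their costs add across coordinates, and (5) suffices. On a general domain, the norm of these values can be much larger than the norm of their means. Discarding all of them creates another problem, because an adversary can place them on the coordinates where $x_t$ is currently large.

We therefore read the large coordinates of $x_t$ more often, and we use two regularizers. The first is an entropy with a correction term, of the kind used in [7, 17]. The second is built from $K$, and its weight is tuned as in AdaHedge [23]. The separate treatment of unexpectedly large estimates is related to the clipping of Cutkosky [9].

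For $s\in[0,1]$, let $\kappa(s)=\max\{j\le n:w_j\ge s\}$. By Property 3,

$$\sum_i1/\kappa(|x_i|)\le H_n\qquad(x\in K).\tag{8}$$

Define even convex functions $\phi,\chi$ on $[-1,1]$, vanishing at zero together with their first derivatives, by

$$\phi''(s)=\frac1{|s|+\gamma},\qquad\chi''(s)=\frac1{(|s|+1/n)\,\psi(\kappa(|s|))}.$$

Since $\kappa$ is nonincreasing,

$$\chi(s)\le\frac{|s|\log(1+n)}{\psi(\kappa(|s|))}\le\frac{\log(1+n)}{\kappa(|s|)}.$$

Hence

$$\phi(s)\le\ell|s|,\qquad\sum_i\chi(x_i)\le C\ell^2\quad(x\in K).\tag{9}$$

**Definition 9 (Symmetric optimizer).** The state consists of $G,\theta\in\mathbb R^n$ and a number $B$. Initially $G=0$ and $\theta_i=B=\gamma$. At step $t$, let $x_t$ minimize over $K$ the function

$$F_t(x)=\langle G,x\rangle+\sum_i\theta_i\big(\phi(x_i)+5|x_i|+5\gamma\big)+B\sum_i\chi(x_i).$$

Put $j_{t,i}=\kappa(|x_{t,i}|/2)$. Use the adaptive tangent law with $\pi_{t,i}=1/(H_nj_{t,i})$, which is admissible by (8).

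If the step reads coordinate $i$, write $z=\hat g_{t,i}$ and $j=j_{t,i}$, and update the state as follows.

1. If $|z|\le\theta_i/6$, add $z$ to $G_i$.
2. If $|z|>\theta_i/6$ and $x_{t,i}\ne0$, add $z$ to $G_i$ only when $|z|\le B/(16\psi(j))$. Whether or not $z$ is added, then increase $B$ by
$$\Delta_t=\min\big\{2|z|w_j,\ 32z^2w_j\psi(j)/B\big\}.$$
3. In all cases, finish by replacing $\theta_i$ with $(\theta_i^2+z^2)^{1/2}$.

Set $\Delta_t=0$ whenever rule 2 is not used.

**Lemma 10 (One step).** *We have $\min_KF_{t+1}\ge\min_KF_t+\langle\hat g_t,x_t\rangle-\Delta_t$.*

*Proof.* There is nothing to prove unless a coordinate $i$ is read. Write $x=x_{t,i}$, and note that $|x|\le2w_j$.

The regularizers are nonnegative and their weights never decrease. If $z$ is not added to $G_i$, then $F_{t+1}\ge F_t$, and either $x=0$ or $\Delta_t=2|z|w_j\ge|zx|$. The claim follows in this case.

Suppose that $z$ is added. Let $D_\phi,D_\chi$ denote the Bregman divergences. The function $F_t(y)-\theta_iD_\phi(y_i,x)-BD_\chi(y_i,x)$ is convex and has the same directional derivatives at $x_t$ as $F_t$. It is therefore minimized over $K$ at $x_t$. With $\theta_i'=(\theta_i^2+z^2)^{1/2}$, it suffices to prove that, for $s\in[-1,1]$,

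$$z(s-x)+\theta_iD_\phi(s,x)+BD_\chi(s,x)+5(\theta_i'-\theta_i)(|s|+\gamma)\ge-\Delta_t.\tag{10}$$

*Rule 1.* Put $R=|x|+\gamma$. If $|s-x|\le R/2$, then $R/2\le|s|+\gamma\le3R/2$ and $D_\phi(s,x)\ge(s-x)^2/(3R)$. The first two terms of (10) sum to at least $-3z^2R/(4\theta_i)$. Since $\theta_i'-\theta_i\ge z^2/(3\theta_i)$, the last term is at least $5z^2R/(6\theta_i)$, which compensates.

If $|s-x|>R/2$, convexity gives $\theta_iD_\phi(s,x)\ge\theta_i|s-x|/6\ge|z||s-x|$.

*Rule 2.* We first check that $\chi''(s)\ge1/(4w_j\psi(j))$ when $|s-x|\le w_j/2$. On this interval, $|s|+1/n\le4w_j$. If $j<n$, then $|x|/2>w_{j+1}\ge w_j/2$, so $|s|\ge|x|/2$ and $\kappa(|s|)\le j$. If $j=n$, the last inequality is trivial.

On this interval we therefore have

$$z(s-x)+BD_\chi(s,x)\ge z(s-x)+\frac{B(s-x)^2}{8w_j\psi(j)}\ge-\frac{2z^2w_j\psi(j)}B\ge-\Delta_t .$$

Outside it, convexity gives $BD_\chi(s,x)\ge B|s-x|/(16\psi(j))\ge|z||s-x|$. ∎

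**Theorem 11 (Adaptive regret).** *Let $K$ be any symmetric convex body. The optimizer of Definition 9 uses at most one forward pass per step and satisfies, for every fixed $u\in K$,*

$$\mathbb E\,\mathrm{Reg}(u)\le C\ell^8\big(\mathbb E\|\nu\|_*+\eta\big).$$

*Proof.* Call a pair $(t,i)$ *large* if $|g_{t,i}|/p_{t,i}>\theta_i/6$, where $\theta_i$ is taken at the start of step $t$. This property is predictable. Let $\beta_i$ be the sum of $|g_{t,i}|$ over the large pairs $(t,i)$. In the bounds below, $\theta$ and $B$ denote final values.

Sum Lemma 10 over $t$. Use $\min F_1\ge0$, $\min F_{T+1}\le F_{T+1}(u)$, $\sum_t\Delta_t\le B$, and (9). Only estimates at large pairs are omitted from $G$. Unbiasedness then gives

$$\mathbb E\,\mathrm{Reg}(u)\le\mathbb E\|\beta\|_*+C\ell\sum_i(|u_i|+\gamma)\,\mathbb E\theta_i+C\ell^2\,\mathbb EB.\tag{11}$$

We bound the three terms separately.

*The weights $\theta_i$.* By (5), $\mathbb E\theta_i\le\gamma+12\,\mathbb E\omega_i$. As $\omega_i\le T$, the middle term of (11) is at most $C\ell(\mathbb E\|\omega\|_*+\eta)$.

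*The vector $\beta$.* Reading a large pair multiplies $\theta_i^2$ by more than $37/36$. This quantity starts at $\gamma^2$ and never exceeds $\gamma^2+T(4nH_n)^2$. So at most $C\ell$ large pairs are read on each coordinate.

By Lemma 1, outside an event of probability $n\gamma^2$, the $p_{t,i}$ sum to at most $C\ell$ over the large pairs of each coordinate. Apply Cauchy–Schwarz to the large pairs in the set $E$ that attains $\omega_i$. This gives $\beta_i\le C\sqrt\ell\,\omega_i$. Since $\|\beta\|_*\le nT$ always, (7) yields

$$\mathbb E\|\beta\|_*\le C\ell^{9/2}\big(\mathbb E\|\nu\|_*+\eta\big).\tag{12}$$

*The weight $B$.* Let $P$ be the set of large pairs with $x_{t,i}\neq0$. Reading a pair of $P$ increases $B$ by at most $2|z|w_j$. It increases $B^2$ by at most

$$64z^2w_j\psi(j)+4z^2w_j^2\le68z^2w_j\psi(j).$$

Let $X_{t,i}=2|z|w_j$ and $Y_{t,i}=68z^2w_j\psi(j)$ when a pair of $P$ is read, and let both be zero otherwise. Induction, using $\sqrt{(b+d)^2+y}\le b+\sqrt{d^2+y}$, gives $B\le\gamma+[\![Y,X]\!]$.

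We have $1/p_{t,i}\le4H_nj_{t,i}$ and $jw_j=\psi(j)$. Lemma 2 therefore gives $\mathbb EB\le\gamma+12\,\mathbb E[\![V,M]\!]$, where $V,M$ vanish outside $P$ and, on $P$,

$$V_{t,i}=272H_n\,g_{t,i}^2\,\psi(j_{t,i})^2,\qquad M_{t,i}=2|g_{t,i}|\,w_{j_{t,i}} .$$

It remains to bound $[\![V,M]\!]$ on each run. Pairs with $|g_{t,i}|\le\gamma$ contribute at most $2nT\gamma\le\eta$ through $M$. The other pairs fall into $O(\ell)$ classes of the form $a<|g_{t,i}|\le2a$. Consider a class with $N\ge1$ pairs, and put

$$k=\min\{n,\lceil\sqrt N\rceil\},\qquad W=\|\beta\|_*+\|\nu\|_* .$$

We claim that

$$a\sqrt N\,\psi(k)\le4W.\tag{13}$$

Suppose first that at least half of the pairs lie on coordinates of rank at most $k$. Then Property 3 gives $w_k\,aN/2\le\|\beta\|_*$, and (13) follows from $k\le2\sqrt N$.

Otherwise, at least half lie on coordinates of rank above $k$. If a coordinate has never been read, then $G_i=0$, and the symmetry of $K$ forces $x_{t,i}=0$. So $P$ involves at most $T$ coordinates, and

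$$a^2N/2\le\min\{\tau_k^2,\ T\sigma_{(k)}^2\}=\nu_k^2 .$$

Since $\nu$ is nonincreasing, $\psi(k)\nu_k\le\|\nu\|_*$, and (13) follows again.

Within the class, put into $E$ the pairs with $j_{t,i}\le k$. Their values $V_{t,i}$ sum to at most $C\ell Na^2\psi(k)^2\le C\ell W^2$. If any pair remains, then $k<n$, so $k\ge\sqrt N$. The values $M_{t,i}$ of the remaining pairs thus sum to at most $4aNw_k\le16W$.

Summing over the classes gives $[\![V,M]\!]\le C\ell W+\eta$. Substituting this bound, (7) and (12) into (11) proves the theorem. ∎

## 5 What Remains of the Curse of Dimensionality

### 5.1 The Minimax Error

Fix a symmetric body $K$ and a *profile* $1=s_1\ge s_2\ge\dots\ge s_n\ge0$. Let $\mathcal C(s)$ be the class of problems $\min_{x\in K}\mathbb Ef(x;\xi)$ whose sample losses are convex and differentiable, and satisfy $|\partial_if|\le s_{\varpi(i)}$ for some unknown permutation $\varpi$.

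An algorithm observes $T$ directional derivatives of sample losses and returns a point of $K$. Its *error* is its worst expected optimality gap over $\mathcal C(s)$. Define

$$\bar\tau_k=\Big(\sum_{j\ge k}s_j^2\Big)^{1/2},\qquad
\mathcal E=\Big\|\big(\min\{s_k,\bar\tau_k/\sqrt T\}\big)_k\Big\|_*,\qquad
\mathcal E_\pm=\Big\|\big(\min\{s_k,\bar\tau_1/\sqrt T\}\big)_k\Big\|_* .$$

**Theorem 12 (Minimax error).** *Let $L=\log(4nT)$. For all $K$, $s$, $n$ and $T$:*

1. *The average iterate of Definition 9, which does not use $s$, has error at most $CL^8\,\mathcal E$.*
2. *Every algorithm has error at least $c\,\mathcal E/L^3$. This holds even if it knows $s$, is randomized, and may make several passes on one sample.*
3. *Every algorithm that uses one tangent from $\{\pm1\}^n$ per sample has error at least $c\,\mathcal E_\pm/L^3$. This holds even if it also knows $\varpi$.*

The proof of item 2 adapts the lower bound for adaptive sensing of Arias-Castro, Candès and Davenport [1] to a general symmetric norm.

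*Proof.* For item 1, note that $\sigma_{(k)}\le\sqrt Ts_k$, so $\|\nu\|_*\le T\m\mathcal E$. Apply Theorem 11 with $\eta=1$. The additive term is absorbed because $\mathcal E\ge T^{-1/2}$.

We now prove item 2.

*Choice of scales.* Put $L_0=1+\log_2n$. Splitting the coordinates into dyadic blocks shows that some power of two $k\le n$ satisfies

$$\psi(k)\min\{s_k,\bar\tau_k/\sqrt T\}\ge\mathcal E/L_0 .$$

Choose $m\ge k$ maximizing $ms_m^2$. Then $ms_m^2\ge\bar\tau_k^2/H_n$. Set $\psi(1/2)=1/2$. By telescoping, some power of two $b\le k$ satisfies

$$\psi(b)-\psi(b/2)\ge\psi(k)/(2L_0).\tag{14}$$

Let $\lambda=C\sqrt L$ with $C$ large, and put

$$\varsigma=\frac{s_m}{2\lambda},\qquad\mu=\frac1{32}\min\big\{s_k,\ \varsigma\sqrt{m/T}\big\}.$$

*The instance.* Form $b$ disjoint blocks, each of $d=\lfloor m/b\rfloor$ coordinates among the first $m$. Note that $bd\ge m/2$. Independently in each block, give one uniformly chosen coordinate the value $\pm\mu$, with a uniform sign. Call the resulting vector $\vartheta$.

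The sample loss is $\langle\vartheta+\xi,x\rangle$. The first $m$ coordinates of $\xi$ are independent $N(0,\varsigma^2)$ variables clipped to $[-s_m/2,s_m/2]$, and the others are zero. The $b$ chosen coordinates of the gradient are bounded by $s_k\le s_b$, and the other nonzero ones by $s_m$. The instance thus lies in $\mathcal C(s)$. Its minimum is $-\mu\psi(b)$.

We first analyze it without clipping. By averaging over its random seed, we may assume that the algorithm is deterministic. Restrict the tangents to $\mathbb R^m$, and orthonormalize those that are used on the same sample. The observations become $\langle\vartheta,v_t\rangle$ plus independent $N(0,\varsigma^2)$ noise, for at most $T$ adaptively chosen unit vectors $v_t$.

*The posterior mean is small on most blocks.* Let $\bar\vartheta$ be the posterior mean of $\vartheta$. For a block $I$, put

$$\rho_I=\frac1\mu\sum_{i\in I}|\bar\vartheta_i|\in[0,1].$$

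Call $I$ *saturated* if $\sum_t\sum_{i\in I}v_{t,i}^2>8T/b$. At most $b/8$ blocks are saturated.

Fix $I$, and stop the transcript just before any measurement that would saturate it. Let $P_{i,\pm}$ be the law of the stopped transcript given $\vartheta_i=\pm\mu$. If $I$ is never saturated, the stopped transcript is the full one. Bayes' rule therefore gives

$$\mathbb E\big[\rho_I\,\mathbf 1_{I\text{ not saturated}}\big]\le\frac1d\sum_{i\in I}\mathrm{TV}(P_{i,+},P_{i,-}).$$

By convexity of total variation, it suffices to bound the right side conditionally on the other blocks. Under that conditioning, let $P_0$ be the law of the stopped transcript when $\vartheta$ is replaced by zero on $I$. For either sign, the chain rule for relative entropy gives

$$\frac1d\sum_{i\in I}\mathrm{KL}(P_0\|P_{i,\pm})
=\frac{\mu^2}{2\varsigma^2d}\,\mathbb E_0\sum_{t}\sum_{i\in I}v_{t,i}^2
\le\frac{8\mu^2T}{\varsigma^2m}\le\frac1{128},$$

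where $t$ runs over the stopped transcript. By Pinsker's inequality, the triangle inequality and concavity, the average total variation is at most $1/8$. Adding the saturated blocks, we obtain $\mathbb E\sum_I\rho_I\le b/4$. Hence $\sum_I\rho_I\le b/2$ with probability at least $1/2$.

*From the posterior to the error.* The vector $\bar\vartheta$ is a convex combination of vectors having a single entry $\pm\mu\rho_I$ in each block $I$. Thus

$$\|\bar\vartheta\|_*\le\mu\|(\rho_I)_I\|_*\le\mu\psi(b),$$

where $(\rho_I)_I$ is padded with zeros.

When $\sum_I\rho_I\le b/2$, the last bound improves to $\mu\psi(b/2)$. This is immediate for $b=1$. For $b\ge2$, it holds because $(\rho_I)_I$ is then a convex combination of indicator vectors with at most $b/2$ ones.

Any output $\hat x\in K$ has $\mathbb E\langle\vartheta,\hat x\rangle\ge-\mathbb E\|\bar\vartheta\|_*$. By (14), the expected gap is at least

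$$\frac\mu2\big(\psi(b)-\psi(b/2)\big)\ge\frac{\mu\psi(k)}{4L_0}.$$

Clipping preserves the mean loss and changes the run with probability at most $2nTe^{-\lambda^2/2}$. The gap never exceeds $2\mu\psi(k)$, so our choice of $\lambda$ loses at most half of the bound. Finally,

$$\mu\psi(k)\ge\frac{c\,\mathcal E}{L_0\,\lambda\sqrt{H_n}},$$

which proves item 2.

For item 3, choose $k$ from $\mathcal E_\pm$ in the same way, and choose $b$ by (14). Take the first $b$ coordinates as singleton blocks. Give every coordinate $i$ independent noise $N(0,s_i^2/(4\lambda^2))$, clipped to $[-s_i/2,s_i/2]$.

Without clipping, any tangent in $\{\pm1\}^n$ sees noise of standard deviation $\varsigma=\bar\tau_1/(2\lambda)$. Take $\mu=\frac1{32}\min\{s_k,\varsigma/\sqrt T\}$, so that the instance satisfies $|\partial_if|\le s_i$. Without any stopping, each relative entropy above is at most $\mu^2T/(2\varsigma^2)\le1/128$. The rest of the proof is unchanged. ∎

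For a linear loss, a function value is itself a directional derivative. Item 2 therefore also holds, up to a constant, when each pass returns the value of the sample loss as well.

### 5.2 Power-Law Profiles

Take $s_i=i^{-\alpha}$ and $n\ge2T$. For $\alpha>1/2$ and $k\le T$, the tail $\bar\tau_k$ has order $k^{1/2-\alpha}$. Theorem 12 gives the following errors, up to logarithms and constants depending on $\alpha$.

| Domain | Decay | Optimal error in forward mode | Lower bound for sign tangents |
|---|---|---|---|
| Cube | $1<\alpha<3/2$ | $T^{-(\alpha-1)}$ | $T^{-(\alpha-1)/(2\alpha)}$ |
| Cube | $\alpha\ge3/2$ | $T^{-1/2}$ | $T^{-(\alpha-1)/(2\alpha)}$ |
| Euclidean ball | $1/2<\alpha<1$ | $T^{-(\alpha-1/2)}$ | $T^{-(2\alpha-1)/(4\alpha)}$ |
| Euclidean ball | $\alpha\ge1$ | $T^{-1/2}$ | $T^{-(2\alpha-1)/(4\alpha)}$ |

Even with full stochastic gradients, the first coordinate alone forces an error of order $T^{-1/2}$. So backpropagation saves at most polylogarithmic factors in the number of passes once $\alpha\ge3/2$ on the cube, or $\alpha\ge1$ on the ball. At these two thresholds, accuracy $\varepsilon$ takes about $\varepsilon^{-2}$ passes with the adaptive tangent law. With the minimal tangent law it takes at least about $\varepsilon^{-6}$ and $\varepsilon^{-4}$ passes respectively, whatever the optimizer.

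## 6 Conclusion

The loss of adaptivity observed in [3] cannot be repaired by changing the optimizer alone, but it can be repaired by changing the tangents. One directional derivative per step suffices to learn the scales of the coordinates while optimizing. On symmetric domains, Theorem 12 determines up to logarithms how much accuracy this can achieve.

Our guarantees concern the number of passes. The powers of the logarithm are large and have not been optimized, the filters keep $O(\ell^2)$ counters per coordinate, and we have run no experiments. We analyzed cumulative second moments, as in AdaGrad, and not the exponential averages of Adam. The next questions are a practical version with few filters, and an extension to domains with less symmetry, such as products of many per-neuron balls.

## A Appendix

### Proof of Lemma 1

This is the usual multiplicative Chernoff argument. By convexity on $[0,1]$,

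$$\mathbb E_te^{X_t}\le1+(e-1)\mu_t\le e^{2\mu_t},\qquad
\mathbb E_te^{-X_t}\le1-(1-e^{-1})\mu_t\le e^{-\mu_t/2}.$$

Thus $\exp\sum_t(X_t-2\mu_t)$ and $\exp\sum_t(\mu_t/2-X_t)$ have expectation at most one. By Markov's inequality, each exceeds $e^\ell$ with probability at most $e^{-\ell}=\gamma^2$. ∎

### Proof of Lemma 2

The lemma is a variant of classical martingale inequalities for concave functions; see [4]. We prove it by replacing the split made in hindsight with a predictable one.

Let $\Omega_t$ be the value of $[\![V,M]\!]$ restricted to the first $t$ steps. It is predictable and nondecreasing. Write $\Omega=\Omega_T$. For every positive $h\ge\Omega_t$, the split that attains $\Omega_t$ shows that

$$\sum_{s\le t}\sum_i\min\{M_{s,i},V_{s,i}/h\}\le h.\tag{15}$$

Let $E$ be the predictable set of pairs $(t,i)$ with $V_{t,i}\le M_{t,i}\Omega_t$. At a step with $\Omega_t=0$, the pairs in $E$ have $V_{t,i}=0$ and the others have $M_{t,i}=0$.

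Group the remaining steps by the number $h\in2^{\mathbb Z}$ for which $h/2<\Omega_t\le h$. Apply (15) at the last step of a group. A pair of this group contributes $V_{t,i}/h$ if it is in $E$, and at least $M_{t,i}/2$ otherwise. Within the group, therefore, $\sum_EV\le h^2$ and $\sum_{E^c}M\le2h$. Summing over $h<2\Omega$ gives

$$\sum_EV\le6\Omega^2,\qquad\sum_{E^c}M\le8\Omega .$$

In particular, $\mathbb E\sum_{E^c}X\le8\,\mathbb E\Omega$.

Let $U_t$ be the sum of $V$ over the pairs of $E$ up to step $t$. With the convention $0/0=0$, almost surely

$$\sum_EY\le\sqrt{U_T}\sum_{(t,i)\in E}\frac{Y_{t,i}}{\sqrt{U_t}}.$$

By predictability, the last sum has expectation at most

$$\mathbb E\sum_t\frac{U_t-U_{t-1}}{\sqrt{U_t}}\le2\,\mathbb E\sqrt{U_T}.$$

Cauchy–Schwarz now gives

$$\mathbb E\Big(\sum_EY\Big)^{1/2}\le\sqrt2\,\mathbb E\sqrt{U_T}\le\sqrt{12}\,\mathbb E\Omega .$$

Since $\sqrt{12}+8<12$, the lemma follows. ∎
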